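# Differences of approximately convex functions: a characterization in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the locally Lipschitz functions on an open subset of the plane which are differences of two approximately convex (lower-$C^1$) functions. Such a decomposition exists if and only if the gradient is a difference of two locally bounded, approximately monotone maps. Equivalently, the function is semismooth, its directional derivatives are differences of sublinear functions, and certain measures on the circle, computed from the function by a transfinite recursion, are finite and asymptotically radial. We also show that, for every $n\ge2$, these differences form a complete analytic subset of $C(\mathbb R^n)$. Hence no Borel criterion describes them, in contrast with the case $n=1$ and with d.c. functions.

**Mathematics Subject Classifications (2020):** 26B25, 49J52, 47H05, 03E15

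**Keywords:** approximately convex function, approximately monotone map, complete analytic set, d.c. function, Fréchet subdifferential, semismooth function.

## 1 Introduction.

Many optimality conditions of nonconvex optimization start from a decomposition $f=g-h$. Amahroq, Penot and Syam [2] showed that the components need not be convex. They proved the formula
$$\partial^Ff(x)=\{p:\ p+\partial^Fh(x)\subset\partial^Fg(x)\}\tag{1.1}$$
for approximately starshaped $g,h$ when $\partial^Fh$ is gap-continuous at $x$; see [4] for a Dini–Hadamard version. In finite dimensions their assumptions hold at every point when $g$ and $h$ are approximately convex [12]. Such functions are Spingarn's lower-$C^1$ functions [6, 16] and, locally, the semiconvex functions with a general modulus [5]. We call their differences *d.a.c. functions*, and we ask how to recognize one when no decomposition is given.

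On the line, Kryštof and Zajíček [10] proved that the d.a.c. functions are exactly the semismooth functions. We know of no earlier characterization in a higher dimension.

We solve the problem in the plane (Theorem 3.1). The criterion measures the variation of $\nabla f$ across the rays issuing from a point. This variation forces the components to have kinks at that point. Kinks forced at nearby points add to the variation, so the measurement has to be iterated. We prove that this process detects every obstruction. As a consequence, if $\nabla f$ is a difference of two approximately monotone maps, which need not be gradients, then $f$ is d.a.c.

No criterion as simple as the one on the line is possible: for every $n\ge2$ the d.a.c. functions form a complete analytic, hence non-Borel, subset of $C(\mathbb R^n)$ (Theorem 6.1). For $n\ge3$ we obtain a local criterion (Theorem 4.1), but not an explicit one. In those dimensions the problem contains the recognition of differences of sublinear functions of $n$ variables. We do not characterize differences of approximately starshaped functions.

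Some of the tools have precedents. The recursion is analogous to the transfinite oscillations used for differences of bounded semicontinuous functions [9, 14]. Gluing by maxima is Richberg's device [13]. The potential of Section 5 is a Jordan variation along a cone order, in the spirit of [1]. The combinatorics of Section 6 is related to the repeated averages of [3].

## 2 Preliminaries.

Throughout, $\Omega\subset\mathbb R^n$ is open, $f:\Omega\to\mathbb R$ is locally Lipschitz, and $D$ is the set of points where $f$ is differentiable. A *body* is a nonempty compact convex set, possibly a point or a segment. Its support function is $\sigma_K$. We say that $z_k\to x$ *in the direction* $v$ if $z_k\ne x$, $z_k\to x$ and $(z_k-x)/|z_k-x|\to v$.

**Definition 2.1** *A continuous function $u$ on $\Omega$ is approximately convex if, for every $\varepsilon>0$, each point has a convex neighborhood on which*
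$$u((1-t)a+tb)\le(1-t)u(a)+tu(b)+\varepsilon t(1-t)|b-a|\qquad(0\le t\le1).$$
*A map $F:D\to\mathbb R^n$ is approximately monotone if, for every $\varepsilon>0$, each point of $\Omega$ has a neighborhood on which $F$ is bounded and $\langle F(b)-F(a),b-a\rangle\ge-\varepsilon|b-a|$.*

We recall some facts from [12], [6] and [2, Lemma 2.1]. An approximately convex $u$ is locally Lipschitz, and $\partial^Fu$ is its Clarke subdifferential. Thus $\partial^Fu$ is upper semicontinuous, its values are bodies, and their support functions are the directional derivatives of $u$. Moreover, for every $\varepsilon>0$, each point has a neighborhood on which
$$u(b)\ge u(a)+\langle p,b-a\rangle-\varepsilon|b-a|\tag{2.1}$$
for all $p\in\partial^Fu(a)$.

Being d.a.c. is a local property. Indeed, if $\chi\ge0$ is of class $C^1$, then $\chi u$ differs from $\chi(x)u$ by an affine function and a function whose Lipschitz constant near $x$ is arbitrarily small. So $\chi u$ is approximately convex, and partitions of unity can be used.

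The function $f$ is *semismooth* [11] if its directional derivatives exist and $\langle\nabla f(z_k),v\rangle\to f'(x;v)$ whenever $z_k\in D$ tends to $x$ in the direction $v$. Since $f$ is locally Lipschitz, one then has $f(x+z)=f(x)+f'(x;z)+o(|z|)$.

**Definition 2.2** *A function $u$ is $(\varepsilon,\rho)$-supported on a convex set $U$ if for each $a\in U$ there is $p$ such that (2.1) holds for all $b\in U$ with $|b-a|\le\rho$. When $\rho=\infty$ we say that $u$ is $\varepsilon$-supported.*

Finite maxima preserve this property. Adding a $\lambda$-Lipschitz function increases $\varepsilon$ by at most $\lambda$. Write $u[a,b]=(u(b)-u(a))/|b-a|$. If $c$ lies strictly between $a$ and $b$ and $|b-a|\le\rho$, inequality (2.1) at $c$ gives
$$u[a,c]\le u[c,b]+2\varepsilon,\qquad\text{hence}\qquad u[a,c]\le u[a,b]+2\varepsilon.\tag{2.2}$$

In the plane, $v^\perp$ is $v$ rotated by $\pi/2$. For a body $K$ and a unit vector $v$, let $\ell(K)$ be half the perimeter of $K$, let $w(K,v)=\sigma_K(v)+\sigma_K(-v)$ be its width, and let $L(K,v)$ be the length of its face with outer normal $v$. For a segment, $\ell$ is the length. One has
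$$w(K,v^\perp)\le\ell(K)\le w(K,v^\perp)+w(K,v).\tag{2.3}$$
On the unit circle, the distribution $\nu_K=\sigma_K''+\sigma_K$ is a finite nonnegative measure with $\int e\,d\nu_K(e)=0$. Every such measure comes from a body, and
$$\nu_K(S^1)=2\ell(K),\qquad\nu_K\{v\}=L(K,v),\qquad\int|\langle e,v^\perp\rangle|\,d\nu_K(e)=2w(K,v);\tag{2.4}$$
see [15].

## 3 The characterization in the plane.

In this section $n=2$.

**Definition 3.1** *A ladder at $(x,v)$ is a sequence of tuples $(z_1^k,\dots,z_N^k)$, with $N\ge1$ fixed, such that each $z_i^k$ tends to $x$ in the direction $v$ and, for some $c>0$ and all $k$ and $i\ge2$,*
$$\langle z_i^k-z_{i-1}^k,v^\perp\rangle\ge c\,|z_i^k-z_{i-1}^k|>0.$$

Put $\Delta(a,b)=|\nabla f(b)-\nabla f(a)|$ if $a,b\in D$, and $\Delta(a,b)=0$ otherwise. For $m:\Omega\to[0,\infty]$ let
$$\Lambda_m(x,v)=\sup\ \limsup_{k\to\infty}\Big(\sum_{i=1}^Nm(z_i^k)+\sum_{i=2}^N\Delta(z_{i-1}^k,z_i^k)\Big),$$
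where the supremum is over all ladders at $(x,v)$.

**Definition 3.2** *Let $f$ be semismooth. A family of bodies $K(x)$, $x\in\Omega$, dominates $f$ if, with $m(x)=\ell(K(x))$, the following conditions hold for all $x$ and all unit vectors $v$:*

*(K1) the functions $\sigma_{K(x)}\pm f'(x;\cdot)$ are sublinear;*

*(K2) $w(K(z_k),v)\to0$ whenever $z_k\to x$ in the direction $v$;*

*(K3) $\Lambda_m(x,v)\le L(K(x),v)$.*

Whether such a family exists can be determined from $f$ alone. Suppose that each $\varphi_x=f'(x;\cdot)$ is a difference of sublinear functions. Let $\kappa_x=|\varphi_x''+\varphi_x|$, a finite measure on the circle, and set
$$\mu_x^m=\kappa_x+\sum_v\big(\Lambda_m(x,v)-\kappa_x\{v\}\big)_+\delta_v .$$
For a measure $\mu$ put $\ell(\mu)=\frac12\big(\mu(S^1)+|\int e\,d\mu(e)|\big)$, with $\ell(\mu)=\infty$ if $\mu$ is infinite. By the triangle inequality, $\ell$ is nondecreasing in $\mu$. Define
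$$m_0=0,\qquad m_{\alpha+1}(x)=\ell(\mu_x^{m_\alpha}),\qquad m_\alpha=\sup_{\beta<\alpha}m_\beta\ \text{ for limit ordinals }\alpha.$$
This sequence is nondecreasing, so it is eventually equal to some $m_*$. Put $\mu_x^*=\mu_x^{m_*}$.

**Theorem 3.1** *For a locally Lipschitz function $f$ on an open set $\Omega\subset\mathbb R^2$, the following assertions are equivalent:*

*(a) $f$ is a difference of two approximately convex functions;*

*(b) $\nabla f$ is a difference of two approximately monotone maps on $D$;*

*(c) $f$ is semismooth and is dominated by some family of bodies;*

*(d) $f$ is semismooth, each $f'(x;\cdot)$ is a difference of sublinear functions, the measures $\mu_x^*$ are finite, and*
$$\int|\langle e,v^\perp\rangle|\,d\mu^*_{z_k}(e)\to0\quad\text{whenever }z_k\to x\in\Omega\text{ in the direction }v.\tag{3.1}$$

The main implication, (c)⇒(a), is proved in Sections 4 and 5. Here we prove the others.

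**Proof.** (a)⇒(b). Let $f=g-h$. For $z\in D$ choose $F_2(z)\in\partial^Fh(z)$. Then $F_1(z)=F_2(z)+\nabla f(z)$ belongs to $\partial^Fg(z)$. Both maps are approximately monotone by (2.1).

(b)⇒(c). Let $\nabla f=F_1-F_2$ and
$$A_j(x)=\bigcap_{r>0}\overline{\operatorname{conv}}\,F_j(D\cap B(x,r)).$$
The multifunctions $A_j$ have bodies as values, are locally bounded and have closed graphs. They inherit the approximate monotonicity inequalities. Suppose that $z_k\to x$ in the direction $v$ and $A_j(z_k)\ni p_k\to p$. Then $p\in A_j(x)$ and $\langle p-q,v\rangle\ge0$ for all $q\in A_j(x)$. Thus, as in [16], $p$ belongs to the face of $A_j(x)$ with outer normal $v$.

In particular, for $z_k\in D$ the numbers $\langle\nabla f(z_k),v\rangle$ tend to $\sigma_{A_1(x)}(v)-\sigma_{A_2(x)}(v)$. Integrating along almost every ray from $x$ and using continuity, we find that $f$ is semismooth, with
$$f'(x;\cdot)=\sigma_{A_1(x)}-\sigma_{A_2(x)}.\tag{3.2}$$
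Hence $K=A_1+A_2$ satisfies (K1) and (K2).

Consider a ladder at $(x,v)$. Pass to a subsequence realizing the upper limit, along which the directions of the steps converge and each $A_j(z_i^k)$ converges to a segment $J_{j,i}$ of the face of $A_j(x)$. The limiting steps have a positive component along $v^\perp$. Approximate monotonicity therefore shows that $J_{j,1},\dots,J_{j,N}$ follow one another along the face without overlapping.

By (3.2), $A_1(z)=A_2(z)+\nabla f(z)$ for $z\in D$. So $\limsup_k\Delta(z_{i-1}^k,z_i^k)$ is at most the sum, over $j=1,2$, of the gaps between $J_{j,i-1}$ and $J_{j,i}$. Also $m(z_i^k)\to\ell(J_{1,i})+\ell(J_{2,i})$. All these lengths and gaps add up to at most $L(A_1(x),v)+L(A_2(x),v)=L(K(x),v)$. This is (K3).

(c)⇒(d). Conditions (K1) and (K3) say that $\mu_x^m\le\nu_{K(x)}$. Since $\ell(\nu_{K(x)})=m(x)$, transfinite induction gives $m_*\le m$, and so $\mu_x^*\le\nu_{K(x)}$. Now (3.1) follows from (K2) and (2.4).

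(d)⇒(c). Let $b=\int e\,d\mu_x^*(e)$. If $b\ne0$, add to $\mu_x^*$ the mass $|b|$ at $-b/|b|$. The result is $\nu_{K(x)}$ for a body with $\ell(K(x))=\ell(\mu_x^*)=m_*(x)$. Thus (K1) and (K3) hold. The added mass at most doubles the integral in (3.1), which gives (K2). □

## 4 A gluing theorem.

In this section $n$ is arbitrary. Let a body $K(x)$ be given for each $x\in\Omega$.

**Definition 4.1** *A locally Lipschitz function $G$ on an open set $U\subset\Omega$ is an $\varepsilon$-model if:*

*(M1) $G+f$ and $G-f$ are $\varepsilon$-supported on a neighborhood of each point of $U$;*

*(M2) for each $y\in U$ there is a body $C$ such that, for $z$ near $y$,*
$$|G(z)-G(y)-\sigma_{K(y)+C}(z-y)|\le\varepsilon|z-y|.$$

*It is centered at $x$ if one can take $C=\{0\}$ for $y=x$.*

Condition (M2) reserves at each point the room needed to insert a more accurate model later. Adding a convex function and a $C^1$ function to an $\varepsilon/2$-model gives an $\varepsilon$-model. A finite maximum of $\varepsilon$-models is an $\varepsilon$-model, since $\max_i\sigma_{K+C_i}=\sigma_{K+\operatorname{conv}\bigcup C_i}$.

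**Theorem 4.1** *A locally Lipschitz function $f$ on an open set $\Omega\subset\mathbb R^n$ is d.a.c. if and only if there is a family of bodies $K(x)$ such that, for all $x\in\Omega$ and $\varepsilon>0$, some neighborhood of $x$ carries an $\varepsilon$-model centered at $x$.*

**Proof.** If $f=g-h$ is d.a.c., take $G=g+h$ and $K=\partial^FG$.

For the converse, it suffices to work near a given point. Let $\varepsilon_j=2^{-j}$. Choose an open ball $U$ around the point and an $\varepsilon_0$-model $G_0$ on a neighborhood of $\overline U$.

Suppose that $G_j$ is an $\varepsilon_j$-model on a neighborhood of $\overline U$. By compactness, there are an open ball $U_j\supset\overline U$ and $\rho_j>0$ such that $G_j\pm f$ are $(\varepsilon_j,\rho_j)$-supported on $U_j$. We take $\rho_j\le\rho_{j-1}/2$ when $j\ge1$. We shall construct an $\varepsilon_{j+1}$-model $G_{j+1}$ on a neighborhood of $\overline U$ such that, on $U$,
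$$0\le G_{j+1}-G_j\le3\varepsilon_j\rho_j,\qquad G_{j+1}\pm f\text{ are }(11\varepsilon_j,\rho_j)\text{-supported}.\tag{4.1}$$

For $y\in\overline U$, let $C$ be given by (M2) for $G_j$. Take an $\varepsilon_{j+1}/2$-model centered at $y$ and vanishing there, and add $G_j(y)+\sigma_C(\cdot-y)$ to it. Call the result $H_y$. On a small closed ball $B_y\subset U_j$ with center $y$ and radius $r\le\rho_j$, the functions $H_y\pm f$ are $\varepsilon_j$-supported and $|H_y(z)-G_j(z)|\le2\varepsilon_j|z-y|$. Put
$$P_y(z)=H_y(z)+\varepsilon_j\big(r-4|z-y|^2/r\big).$$
Then $P_y$ is an $\varepsilon_{j+1}$-model, and $P_y\pm f$ are $9\varepsilon_j$-supported on $B_y$. Moreover $P_y(y)>G_j(y)$, $P_y\le G_j+3\varepsilon_jr$ on $B_y$, and $P_y<G_j$ on the boundary of $B_y$. Hence the function $Q_y$, equal to $\max(G_j,P_y)$ on $B_y$ and to $G_j$ elsewhere in $U_j$, is locally Lipschitz.

We claim that $Q_y\pm f$ are $(11\varepsilon_j,\rho_j)$-supported. Fix the sign and write $u=G_j\pm f$, $\tilde u=P_y\pm f$. At a point $a$ where $Q_y(a)=G_j(a)$, use the supporting vector of $u$. At any other point $a$, use the supporting vector $p$ of $\tilde u$. In the second case only points $b\notin B_y$ with $|b-a|\le\rho_j$ need attention. Let $c$ be the point where $[a,b]$ leaves $B_y$, and let $e=(b-a)/|b-a|$ and $\lambda=\langle p,e\rangle-9\varepsilon_j$. Then
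$$u(c)\ge\tilde u(c)\ge\tilde u(a)+\lambda|c-a|.$$
Since $u(a)\le\tilde u(a)$, we get $u[a,c]\ge\lambda$, and so $u[c,b]\ge\lambda-2\varepsilon_j$ by (2.2). Therefore $u(b)\ge\tilde u(a)+(\lambda-2\varepsilon_j)|b-a|$, which proves the claim.

Finitely many of the open sets $\{Q_y>G_j\}$ cover $\overline U$. On their union, let $G_{j+1}$ be the maximum of the corresponding $Q_y$. Locally it is a maximum of finitely many $P_y$, so it is an $\varepsilon_{j+1}$-model. It satisfies (4.1).

The $G_j$ converge uniformly on $U$ to a continuous function $G$, and $0\le G-G_{j+1}\le3\varepsilon_j\rho_{j+1}$. Let $u=G\pm f$. Fix a unit vector $e$ and put $q(t)=u[a,a+te]$, all points being in $U$. From (4.1) and (2.2),
$$q(t)\le q(t')+22\varepsilon_j+6\varepsilon_j\qquad(\rho_{j+1}\le t\le t'\le\rho_j).$$
Adding these inequalities over consecutive scales, we obtain $q(t)\le q(t')+56\varepsilon_j$ for $0<t\le t'\le\rho_j$. Apply this from both ends of a segment $[a,b]$ of length at most $\rho_j$. It gives
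$$u((1-t)a+tb)\le(1-t)u(a)+tu(b)+56\varepsilon_j\min(t,1-t)|b-a|.$$
As $\min(t,1-t)\le2t(1-t)$, both functions $G\pm f$ are approximately convex. Finally, $f=\frac12(G+f)-\frac12(G-f)$. □

## 5 Local models in the plane.

By Theorem 4.1, the following proposition completes the proof of Theorem 3.1.

**Proposition 5.1** *Let $n=2$, let $f$ be semismooth and let $K$ dominate $f$. Then, for all $x\in\Omega$ and $\varepsilon>0$, some neighborhood of $x$ carries an $\varepsilon$-model centered at $x$.*

We take $x=0$ and write $\sigma=\sigma_{K(0)}$, $\varphi=f'(0;\cdot)$, $L(v)=L(K(0),v)$ and $m=\ell(K(\cdot))$.

For a sublinear $\psi$, let $\nabla^-\psi(v)$ and $\nabla^+\psi(v)$ be the endpoints of the segment $\partial\psi(v)$, in the order given by $v^\perp$. As $e\to v$ with $\langle e,v^\perp\rangle>0$, both $\nabla^\pm\psi(e)$ tend to $\nabla^+\psi(v)$. From the other side they tend to $\nabla^-\psi(v)$. This notation and these limits extend linearly to $\varphi$.

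For a fixed $v$, introduce two symbols $\bot$ and $\top$. In the definition of $\Delta$, treat them as points of $D$ with gradients $\nabla^-\varphi(v)$ and $\nabla^+\varphi(v)$. By (K1), $\Delta(\bot,\top)\le L(v)$. With $z_0=\bot$, the *score* of $(z_1,\dots,z_N)$ is
$$\sum_{i=1}^N\big[m(z_i)+\Delta(z_{i-1},z_i)\big]+\Delta(z_N,\top).\tag{5.1}$$

**Lemma 5.1** *Along any ladder at $(0,v)$, the upper limit of the scores is at most $L(v)$.*

**Proof.** We replace $\bot$ and $\top$ by actual points. Use coordinates $(s,t)$ in the basis $(v,v^\perp)$. Let $z_1^k=(s_k,t_k)$, and let $\gamma$ be the second coordinate of $\nabla^-\varphi(v)$. Nothing is needed at the lower end if $z_1^k\notin D$. Passing to a subsequence, we may thus assume that $z_1^k\in D$ and that $\iota(\partial_tf(z_1^k)-\gamma)\ge0$ for a fixed $\iota\in\{-1,1\}$.

Choose $\tau_k\to0_+$ so slowly that $|t_k|\le\tau_ks_k/2$ and $\sup_{|z|\le2s_k}|f(z)-f(0)-\varphi(z)|=o(\tau_ks_k)$. The mean slope of $f$ on $\{s_k\}\times[-2\tau_ks_k,-\tau_ks_k]$ then tends to $\gamma$. Arbitrarily close horizontal translates of this segment have almost all their points in $D$. On one of them we find $a^k\in D$, with abscissa within $\tau_ks_k$ of $s_k$, such that $\iota(\partial_tf(a^k)-\gamma)\le o(1)$.

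Placing $a^k$ before $z_1^k$ gives a ladder again. By semismoothness, $\Delta(a^k,z_1^k)\ge\Delta(\bot,z_1^k)-o(1)$. Treat the upper end in the same way and apply (K3). □

In particular, if $z_k\to0$ in the direction $v$, then
$$\limsup m(z_k)\le L(v),\qquad\limsup|\nabla f(z_k)-\nabla^-\varphi(v)|\le L(v)\ \text{ if }z_k\in D.\tag{5.2}$$

**Proof of Proposition 5.1.** Fix $\eta\in(0,1)$. We construct a $37\eta$-model by spreading each large kink of $\sigma$ over a narrow sector. There are finitely many directions $v_1,\dots,v_J$ with $L(v_j)>\eta$. Let $\delta=\eta/(J+1)$, and let $M$ be a Lipschitz constant of $f$ near $0$.

*Step 1: the sectors.* Fix $v=v_j$, use the coordinates $(s,t)$ above, and put $L=L(v)$ and $c=\delta/(L+1+2M)$. Write $(s,t)\prec(s',t')$ if $t'-t>c|s'-s|$. For $0<\alpha\le c$ and $r>0$ let
$$S=\{0<s<r,\ |t|<\alpha s\},\qquad S'=\{0<s<r,\ |t|<2\alpha s\}.$$
We claim that, for small $\alpha$ and $r$,
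$$\text{every chain }z_1\prec\dots\prec z_N\text{ in }S\text{ has score at most }L+\delta+N\delta.\tag{5.3}$$
Otherwise there is a violating chain for each small $\alpha=r=1/k$. In (5.1), the last term and those brackets which are at least $\delta$ add up to more than $L+\delta$. This remains true for a selection of at most $N_0=\lfloor L/\delta\rfloor+2$ of these brackets. Keep the corresponding points, their predecessors and $z_N$. We obtain a chain with at most $2N_0+1$ points and score greater than $L+\delta$. A subsequence of these chains is a ladder, contrary to Lemma 5.1.

Decreasing $\alpha$ and then $r$, we also arrange the following properties.

(i) The closures of the sectors $S'$ for different $j$ meet only at $0$.

(ii) For directions $e\ne v$ of $\overline{S'}$, the vectors $\nabla^\pm\sigma(e)$ and $\nabla^\pm\varphi(e)$ are within $\eta$ of their one-sided limits at $v$.

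(iii) $|\partial_sf-\varphi(v)|\le\eta$ on $D\cap S'$, and $w(K(y),v)\le\eta$ for $y\in S'$.

(iv) On $D\cap(S'\setminus S)$, $\nabla f$ is within $3\eta$ of $\nabla^+\varphi(v)$ where $t>0$, and of $\nabla^-\varphi(v)$ where $t<0$.

Property (iii) comes from semismoothness and (K2). Property (iv) follows from (ii), (5.2) and compactness, since $L(e)\le\eta$ for the directions concerned.

*Step 2: a monotone potential.* For $z\in S$ let
$$\Phi(z)=\sup\sum_{i=1}^N\big[m(z_i)+\Delta(z_{i-1},z_i)-\delta\big].$$
The supremum is over the chains $z_1\prec\dots\prec z_N\preceq z$ in $S$, the empty one included. On the rest of the half-plane $\{s<r\}$, put $\Phi=0$ where $t\le0$ and $\Phi=L+\delta$ where $t>0$. By (5.3), $0\le\Phi\le L+\delta$. Since $\alpha\le c$, the function $\Phi$ is nondecreasing for $\prec$.

Appending points to a chain gives, for $a,b\in D\cap S$,
$$\Phi(b)-\Phi(a)\ge\Delta(a,b)-2\delta\quad\text{if }a\prec b,$$
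$$\Phi(a)\ge\Delta(\bot,a)-\delta,\qquad L+\delta-\Phi(a)\ge\Delta(a,\top)-\delta.$$
The last inequality uses (5.3). Together with (iv) and $\Delta(\bot,\top)\le L$, these yield
$$\Phi(b)-\Phi(a)\ge|\nabla f(b)-\nabla f(a)|-6\eta\qquad(a\prec b\text{ in }D\cap S').\tag{5.4}$$
In the same way,
$$\Phi(y)-\Phi(a)\ge m(y)-\delta\qquad(a\prec y\text{ in }S).\tag{5.5}$$

Set
$$V(s,t)=\int_{-\infty}^t\Phi(s,\tau)\,d\tau,\qquad W(s,t)=V(s,t)-Lt_+.$$
The function $V$ is convex and $(L+\delta)$-Lipschitz in $t$. Monotonicity of $\Phi$ gives $V(s,t)\le V(s',t+c|s-s'|)$, so $V$ is $\delta$-Lipschitz in $s$. It follows that $W$ is locally $2\delta$-Lipschitz outside $\overline S$. Since $W(0,t)=\delta t_+$, we also have $|W(z)|\le2\delta|z|$.

Restoring the index $j$, define
$$G=\sigma+\sum_jW_j$$
on an open disc $U$ around $0$ whose radius is smaller than all the $r_j$. Then $|G(z)-\sigma(z)|\le2\eta|z|$. So (M2) holds at $0$ with $C=\{0\}$.

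*Step 3: condition (M2) at $y\ne0$.* If $y=(s_y,t_y)\in S_j'$, put
$$\Gamma(s,t)=\sigma(s,t)-Lt_++V_j(s_y,t).$$
This function is convex for $s>0$, because $\sigma-Lt_+$ is positively homogeneous and convex on the line $s=1$. If $y$ lies in no $S_j'$, put $\Gamma=\sigma$. In both cases $G-\Gamma$ varies by at most $2\eta|z-y|$ between $y$ and nearby points $z$. Hence
$$|G(z)-G(y)-\sigma_{\partial\Gamma(y)}(z-y)|\le3\eta|z-y|\quad\text{for }z\text{ near }y.$$

If $y\in S_j$, then by (5.5) the body $\partial\Gamma(y)$ has as a Minkowski summand a segment parallel to $v_j^\perp$ of length $(m(y)-\delta)_+$. By (iii) and (2.3), this segment is within Hausdorff distance $2\eta$ of a translate of $K(y)$. If $y$ lies in no $S_j$ and $U$ is small enough, then $m(y)\le2\eta$ by (5.2) and compactness, so $K(y)$ is within $2\eta$ of a point. In both cases (M2) holds with $5\eta$.

*Step 4: condition (M1).* Let $u=G\pm f$. Let $Z$ be the set of points of $U\setminus\{0\}$ where $f$, $\sigma$ and all the $V_j$ are differentiable, and which lie on none of the lines $\mathbb Rv_j$ or the boundaries of the sectors. It has full measure in $U$. For distinct $a,b\in Z$ put
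$$e=\frac{b-a}{|b-a|},\qquad I(a,b)=\langle\nabla u(b)-\nabla u(a),e\rangle.$$

First let $a,b\in S_j'$. By (ii) and Step 2, $\nabla G$ is within $3\eta$ of $\nabla^-\sigma(v_j)+\Phi_jv_j^\perp$ on $Z\cap S_j'$. With (iii), this gives
$$I(a,b)\ge\big[\Phi_j(b)-\Phi_j(a)\pm(\partial_tf(b)-\partial_tf(a))\big]\langle e,v_j^\perp\rangle-8\eta.$$
If $a$ and $b$ are comparable for $\prec$, the product is at least $-6\eta$ by (5.4). If they are not, then $|\langle e,v_j^\perp\rangle|\le c$ and the product is at least $-\delta$. So $I(a,b)\ge-14\eta$.

Next, if $U$ is small enough, then $I(a,b)\ge-9\eta$ whenever $a,b$ lie in no $S_j$. Otherwise there are violating pairs $a_k,b_k$ tending to $0$ in directions $v_a,v_b$, with $L(v_a),L(v_b)\le\eta$. The function $\psi=\sigma\pm\varphi$ is sublinear. Put $q_a=\nabla^-\psi(v_a)$ and $q_b=\nabla^-\psi(v_b)$. The cluster points of $\nabla\sigma(a_k)$ lie in $\partial\sigma(v_a)$. So (5.2) and the bounds on the $W_j$ give
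$$\limsup|\nabla u(a_k)-q_a|\le4\eta,\qquad\limsup|\nabla u(b_k)-q_b|\le4\eta.$$
If $v_a=v_b$, then $q_a=q_b$. If not, divide $a_k$ and $b_k$ by $\max(|a_k|,|b_k|)$ and pass to limits $\bar a,\bar b$. These are distinct, $q_a\in\partial\psi(\bar a)$ and $q_b\in\partial\psi(\bar b)$, so $\langle q_b-q_a,\bar b-\bar a\rangle\ge0$. In both cases $\liminf I(a_k,b_k)\ge-8\eta$ along a subsequence, a contradiction.

Now let $a,b\in Z$ be such that $[a,b]$ misses $0$ and has almost all its points in $Z$. Suppose that they do not lie in the same $S_j'$. If $a\in S_j$, choose $a'\in Z\cap(S_j'\setminus S_j)$ on the segment. If $a$ lies in no $S_j$, let $a'=a$. Choose $b'$ likewise. The points $a,a',b',b$ occur in this order, so the preceding estimates give $I(a,b)\ge-37\eta$.

For fixed $a\in Z$, almost every $b$ yields such a segment. Integrating along it gives (2.1) with $p=\nabla u(a)$ and $\varepsilon=37\eta$. By continuity this holds for all $b\in U$. Taking limits of gradients provides a supporting vector at every $a\in U$. Thus $u$ is $37\eta$-supported on $U$. □

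## 6 The class of d.a.c. functions is not Borel.

Give $C(\mathbb R^n)$ the Polish topology of locally uniform convergence. The d.c. functions form a Borel subset of it. Indeed, being d.c. is a local property [7], and being a difference of two $M$-Lipschitz convex functions on a given ball is a closed condition. For $n=1$ the d.a.c. functions also form a Borel set. By [10], they are those which, on each compact interval and for each $\varepsilon>0$, are piecewise affine up to an $\varepsilon$-Lipschitz function. This condition is closed once the slopes and the number of pieces are bounded.

**Theorem 6.1** *For every $n\ge2$, the d.a.c. functions form a complete analytic subset of $C(\mathbb R^n)$. In particular, this set is neither Borel nor coanalytic.*

A *tree* is a set of finite words of positive integers which is closed under initial segments. The trees having an infinite branch form a complete analytic set [8, Theorem 27.1]. An *address* is a finite strictly increasing sequence $a$ of positive integers, possibly empty. We write $ak$ for $a$ followed by $k$, and $b\sqsupseteq a$ if $b$ extends $a$.

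**Lemma 6.1** *To each tree $T$ one can assign numbers $R(a)\in[0,1]$, each depending continuously on $T$, with the following properties.*

*(a) If $T$ has no infinite branch, the sum of $R$ over the initial segments of any infinite increasing sequence is infinite.*

*(b) If $T$ has an infinite branch, there are numbers $d(a)\in[0,1]$ such that*
$$d(a)\ge R(a)+\limsup_{k\to\infty}\ \sup_{b\sqsupseteq ak}d(b).\tag{6.1}$$

**Proof.** Let $\widehat T$ be the tree of words which dominate, letter by letter, a word of $T$ of the same length. By König's lemma, it has an infinite branch if and only if $T$ does.

We attach to each address a stack of words, a word $\omega$ having weight $2^{-|\omega|}$. The stack at the empty address consists of the empty word. Let $\omega$ be the top word at $a$.

- If $\omega\in\widehat T$, set $R(a)=0$. The stack at $ak$ is obtained by replacing $\omega$ with two copies of $\omega k$.
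- If $\omega\notin\widehat T$, set $R(a)=2^{-|\omega|}$. The stack at $ak$ is obtained by deleting $\omega$. If nothing remains, restart with the empty word.

Each $R(a)$ depends on the membership in $T$ of finitely many words. Replacements preserve the total weight, which is therefore at most $1$. The lengths in a stack increase strictly towards the top, except that the top two may be equal.

(a) Follow an infinite increasing sequence. If the stack were never emptied after some stage, infinitely many replacements would descend from one word. König's lemma would then give an infinite branch of $\widehat T$. So there are infinitely many restarts, and each completed round contributes $1$ to the sum.

(b) Let $\beta$ be a branch of $T$. Call a word *bad* if it fails to dominate the initial segment of $\beta$ of the same length. Every deleted word is bad. Let $d(a)$ be the total weight of the bad words in the stack at $a$.

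Fix $N$, and let $k\ge\max(\beta_1,\dots,\beta_N)$ and $b\sqsupseteq ak$. The words at $b$ which descend from bad words at $a$ have total weight at most $d(a)-R(a)$. Every other bad word at $b$ has length greater than $N$, because all letters appended since $a$ are at least $k$. These words have total weight at most $2\sum_{i>N}2^{-i}$. Thus $d(b)\le d(a)-R(a)+2^{1-N}$, which proves (6.1). □

**Proof of Theorem 6.1.** By compactness, $u$ is approximately convex if and only if, for each closed ball and each $\varepsilon$, the inequality of Definition 2.1 holds on all sufficiently short segments of the ball. This is a Borel condition, so the set of differences is analytic. A function of two variables is d.a.c. if and only if it is so when regarded as a function on $\mathbb R^n$. It therefore suffices to prove completeness for $n=2$.

For each address let $s_a=\sum_{k\in a}3^{-k}$ and $x_a=(s_a,0)$. If $s_b\to s_a$ with $b\ne a$, then eventually $b\sqsupseteq ak$ with $k\to\infty$. Choose smooth functions $\theta_a$ with compact support in $(1,2)$ such that
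$$\int|\theta_a''|=1,\qquad\sum_a\|\theta_a'\|_\infty<\infty.$$
Put $f_a(s,t)=0$ for $s\le s_a$. For $r=s-s_a>0$ and $\tau=t/r^2$, put $f_a(s,t)=r^2\theta_a(\tau)$, so that
$$\nabla f_a=\big(2r(\theta_a(\tau)-\tau\theta_a'(\tau)),\ \theta_a'(\tau)\big).$$
The function $f_a$ is smooth away from $x_a$, and it is differentiable and semismooth at $x_a$. Define
$$f_T=\sum_aR(a)f_a .$$
This series and the series of gradients converge locally uniformly, and uniformly in $T$. Hence $T\mapsto f_T$ is continuous, and $f_T$ is locally Lipschitz, differentiable and semismooth. Its gradient is continuous except possibly at the points $x_a$, and $\nabla f_T-R(a)\nabla f_a$ is continuous at $x_a$. Let $v=(1,0)$.

*Suppose that $T$ has no infinite branch*, and that $f_T$ is d.a.c. By Theorem 3.1, some family $K$ dominates $f_T$; let $m=\ell(K(\cdot))$. Given $1=\tau_1<\dots<\tau_N=2$, consider the ladder at $(x_a,v)$ formed by $x_{ak}$ and the points $(s_{ak},9^{-k}\tau_i)$. Apply (K3) and take the supremum over the subdivisions. Since $L(K,v)\le\ell(K)$, we obtain
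$$m(x_a)\ge R(a)+\limsup_km(x_{ak}).$$
We can thus choose successive extensions $a_0=\emptyset,a_1,\dots$ with $m(x_{a_j})\ge R(a_j)+m(x_{a_{j+1}})-2^{-j}$. Then $\sum_jR(a_j)\le m(x_\emptyset)+2<\infty$, contrary to Lemma 6.1(a). So $f_T$ is not d.a.c.

*Suppose that $T$ has an infinite branch.* Let $\bar d(s)$ be the upper limit of $d(b)$ as $s_b\to s$ with $s_b\ne s$, and let $\bar d(s)=0$ where the $s_b$ do not accumulate. This function is upper semicontinuous. Put $\rho(s_a)=R(a)$, put $\rho=0$ elsewhere, and let $\lambda=\rho+\bar d$. By (6.1), $\lambda(s_a)\le d(a)$. Consequently
$$\rho(s)+\limsup_{s'\to s,\ s'\ne s}\lambda(s')\le\lambda(s)\qquad(s\in\mathbb R).\tag{6.2}$$
Let $K(s,0)$ be a vertical segment of length $\lambda(s)$, and let $K(z)=\{0\}$ off the horizontal axis. Conditions (K1) and (K2) are clear. The sums along a ladder tend to $0$ unless the ladder is at $((s,0),\pm v)$.

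Each tuple of such a ladder has at most one point on the axis. Its $\Delta$-terms tend to $0$, except for ladders at $(x_a,v)$. In that case, along a step $(\dot s,\dot t)$ of the ladder one has $\dot\tau=(\dot t-2\tau r\dot s)/r^2$, which is positive when $1\le\tau\le2$ and $r$ is small. So $\tau$, truncated to $[1,2]$, is nondecreasing along the tuple. The $\Delta$-terms therefore add up to at most $R(a)\int|\theta_a''|+o(1)=R(a)+o(1)$. Now (6.2) gives (K3), and $f_T$ is d.a.c. by Theorem 3.1. □

**Remark.** All the functions $f_T$ are differentiable and semismooth, and their gradients are continuous outside a countable set. No Borel criterion separates the d.a.c. functions from the others even within this class.

## 7 Application to isolated singularities and optimality conditions.

When there is only one singular point, the recursion stops at once.

**Corollary 7.1** *Let $f$ be locally Lipschitz on an open set $\Omega\subset\mathbb R^2$ and of class $C^1$ on $\Omega\setminus\{x\}$. Then $f$ is d.a.c. if and only if it is semismooth at $x$, $f'(x;\cdot)$ is a difference of sublinear functions, and $\sum_v\Lambda_0(x,v)<\infty$.*

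**Proof.** By induction, $m_\alpha(y)=0$ and $\mu_y^{m_\alpha}=0$ for all $y\ne x$ and all $\alpha$. Hence $\mu_x^*=\mu_x^0$ and (3.1) is automatic. Apply Theorem 3.1. □

**Example.** Let $\theta$ be of class $C^1$ with compact support in $(1,2)$. Let $f(s,t)=s^2\theta(t/s^2)$ for $s>0$, and $f=0$ otherwise. The computation of Section 6 shows that $\Lambda_0(0,v)$ is the total variation of $\theta'$ for $v=(1,0)$, and is $0$ for all other $v$. So $f$ is always semismooth, and it is d.a.c. exactly when $\theta'$ has bounded variation.

Finally, the results of [2] can now be applied in the plane under assumptions on $f$ alone.

**Corollary 7.2** *Let $f$ be locally Lipschitz on an open set $\Omega\subset\mathbb R^2$ and satisfy (b), (c) or (d) of Theorem 3.1. Then $f=g-h$ with approximately convex $g,h$, and (1.1) holds at every $x\in\Omega$. Moreover, $\partial^Fh(x)\subset\partial^Fg(x)$ if and only if $x$ is a local minimizer of $f+\varepsilon|\cdot-x|$ for every $\varepsilon>0$.*

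**Proof.** Theorem 3.1 provides $g$ and $h$, which are in particular approximately starshaped. The multifunction $\partial^Fh$ is upper semicontinuous with nonempty values, hence gap-continuous. So (1.1) follows from [2, Theorem 3.1]. Both conditions in the last assertion then mean that $0\in\partial^Ff(x)$. □
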